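\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\noindent\mbox{\bf Proof.}}{\hfill\mbox{$\dashv$}\bigskip}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\gr}{\mathit{gr}}
\newcommand{\group}{\mathit{group}}
\newcommand{\RLP}{\mathrm{RLP}}
\newcommand{\FAct}{\mathrm{FAct}}
\begin{document}

\begin{center}
{\Large\bf Learning Programs, Event by Event}\\[2pt]
A Short Proof that They Describe the Finite $K45$ Action Models
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Ardeshir and Ramezanian introduced recursive learning
programs as a notation for information change among finitely many
agents. Their main theorem says that, up to bisimilarity, these
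programs describe exactly the finite $K45$ action models. We give a
short proof. One formula reads the program off the given model, and a
check of two cases shows that it is correct. No decomposition into
components and no auxiliary model is needed. We also prove that the
hierarchy by the number of recursion variables is strict, provided
there are at least two agents and infinitely many pairwise
inequivalent preconditions.
\end{abstract}

\section{Introduction}

A class of machines is better understood once it has a notation. The
computable functions are generated by a few schemes, and finite automata
are matched by regular expressions. In Dynamic Epistemic Logic the
machines are the action models of Baltag, Moss and Solecki~\cite{BMS}.
Ardeshir and Ramezanian~\cite{AR} proposed a notation for them, built
from tests by \emph{alternative}, \emph{concurrent}, \emph{wrong} and
\emph{recursive} learning. Their main theorem
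\cite[Theorem~4.12]{AR} states that it captures the finite $K45$
action models, that is, those with transitive and Euclidean relations.

Their argument first takes the model apart into single-agent $S5$
components and assembles a second model from them. It then unwinds the
graph of components, prunes the resulting tree, and translates that tree
node by node. This suggests a question:
\begin{quote}
can the program be written directly from the events of the given
model, and checked one arrow at a time?
\end{quote}
It can. An event is described by its precondition and by letting each
agent learn the list of events that she considers possible. Inside that
list we \emph{erase her own arrows}. The learning operator then joins
all entries of the list to each other, and in a $K45$ model these are
exactly the arrows that were erased. This gives formula~(\ref{prog})
below.

The same notation gives a short proof of the second theorem
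of~\cite{AR}, that additional recursion describes additional models.
Here we assume two or more agents and infinitely many inequivalent
preconditions. We use new separating models, because the one proposed
in~\cite{AR} for the second level lies in the first.

Sections~\ref{back} and~\ref{basic} recall action models and programs
without recursion. Section~\ref{rec} adds recursion, gives the
construction and states the two theorems. Section~\ref{concl} discusses
earlier work. The proofs, which use no outside result, are in the
Appendix.

\section{Backgrounds}\label{back}

Fix a finite set $A$ of agents and a set $\Phi$ of epistemic formulas.
An \emph{action model} is a tuple
$N=\langle S,(\rightharpoonup_a)_{a\in A},\pre\rangle$, consisting of
a set $S$ of events, binary relations $\rightharpoonup_a$ on $S$, and a
precondition map $\pre:S\to\Phi$. A \emph{pointed} model $(N,s)$
singles out an \emph{actual event} $s$. We write
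\[
a[s]=\{t\mid s\rightharpoonup_a t\},\qquad
\gr(s)=\{a\in A\mid a[s]\neq\emptyset\}.
\]
Transitivity says that $a[t]\subseteq a[s]$ whenever $t\in a[s]$, and
the Euclidean property says that $a[s]\subseteq a[t]$ whenever
$t\in a[s]$. So $N$ is $K45$ if and only if, for all $a$, $s$ and $t$,
\begin{equation}\tag{K}
t\in a[s]\quad\Longrightarrow\quad a[t]=a[s].
\end{equation}
The class of finite pointed $K45$ action models is denoted by
$\FAct(\Phi)$.

A \emph{bisimulation} is a relation between the events of two models
with the following property. If $s$ is related to $s'$, then $\pre(s)$
and $\pre(s')$ are equivalent (in the logic $KD45$, as in~\cite{AR}),
and for each agent $a$, every member of either of $a[s]$ and $a[s']$ is
related to a member of the other. Events are \emph{bisimilar} if some
bisimulation relates them, and pointed models are bisimilar if their
actual events are. Events $s,s'$ are \emph{$a$-bisimilar} if every member
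of either of $a[s]$ and $a[s']$ is bisimilar to a member of the other.
In particular, any two events without $a$-successors are $a$-bisimilar.

\section{Basic Learning Programs}\label{basic}

We restate Definitions~3.1 and~3.2 of~\cite{AR} in terms of successor
sets.

\begin{definition}\label{syn}{\em
The \emph{basic learning programs} are generated by the four rules
below, where $\varphi\in\Phi$, $B\subseteq A$ and $n\geq1$. Each program
has a group and a precondition.
\[
\begin{array}{llll}
 & \text{program} & \group & \pre\\ \hline
\text{test} & ?\varphi & \emptyset & \varphi\\
\text{concurrent learning} & \alpha\cap\beta
   & \group(\alpha)\cup\group(\beta) & \pre(\alpha)\\
\text{wrong learning} & \varphi|_B\,\alpha & B & \varphi\\
\text{alternative learning} & L_B(\alpha_1,\dots,\alpha_n)
   & B\cup\group(\alpha_1) & \pre(\alpha_1)
\end{array}
\]
There are two \emph{side conditions}. The operands of $\cap$ must have
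disjoint groups and the same precondition, and $\varphi|_B\,\alpha$
requires $B\subseteq\group(\alpha)$.}
\end{definition}

We let $|_B$ bind more tightly than $\cap$. A \emph{subterm} always
means a particular occurrence, and a term is a subterm of itself.

\begin{definition}\label{sem}{\em
The model $N_\pi$ of a program $\pi$ has the following events. Each
subterm $\alpha$ of one of the first three forms contributes an event
$s_\alpha$ with precondition $\pre(\alpha)$. Each subterm
$\lambda=L_B(\alpha_1,\dots,\alpha_n)$ contributes the \emph{events of
$\lambda$}, namely $(\lambda,i)$ with precondition $\pre(\alpha_i)$ for
$1\leq i\leq n$, and we put $s_\lambda=(\lambda,1)$. Writing $a[\alpha]$
for $a[s_\alpha]$, the arrows are given by
\begin{align}
a[?\varphi]&=\emptyset,\tag{S1}\\
a[\alpha\cap\beta]&=a[\alpha]\cup a[\beta],\tag{S2}\\
a[\varphi|_B\,\alpha]&=
 \begin{cases}a[\alpha]&\text{if }a\in B,\\
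 \emptyset&\text{if }a\notin B,\end{cases}\tag{S3}\\
a[(\lambda,i)]&=
 \begin{cases}\{(\lambda,j)\mid j\sim_a i\}&\text{if }a\in B,\\
 a[\alpha_i]&\text{if }a\notin B.\end{cases}\tag{S4}
\end{align}
Here $j\sim_a i$ means that $s_{\alpha_j}$ and $s_{\alpha_i}$ are
$a$-bisimilar. The sets in the first line of (S4) are called the
\emph{$a$-cells} of $\lambda$. The program $\pi$ \emph{describes} every
pointed model bisimilar to $(N_\pi,s_\pi)$.}
\end{definition}

\section{Learning by Recursion}\label{rec}

\subsection{Recursive Learning Programs}

Following Definitions~4.5--4.7 of~\cite{AR}, we add variables $X$ and
terms $\mu X.\alpha$.

\begin{definition}{\em
The term $\mu X.\alpha$ may be formed when the group and precondition of
$\alpha$ are determined without knowing those of its free variables,
and it inherits both from $\alpha$. It is the \emph{binder} of the free
occurrences of $X$ in $\alpha$. A \emph{recursive learning program} is a
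closed term that meets the side conditions when each variable is given
the group and precondition of its binder.

Its model is obtained by identifying the actual event of a variable with
that of its binder:
\[
s_X=s_{\mu X.\alpha}=s_\alpha .
\]
The arrows are those generated by (S1)--(S4), so the successor sets are
the least solution of these equations. We write $\RLP(\Phi)$ for the
class of pointed models of recursive learning programs.}
\end{definition}

\begin{remark}\label{read}{\em
This makes explicit two conventions of~\cite{AR}. First,
$\varphi|_B\,\alpha$ has group $B$ and precondition $\varphi$ even when
those of $\alpha$ are undetermined, as the examples of recursion there
require. Second, the side conditions also apply to bound variables. This
is the requirement there that substitutions be \emph{suitable}.

When the arguments of $L_B$ contain variables, \cite{AR} does not say
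whether $a$-bisimilarity is tested before or after the identification.
Our proofs work either way, since they use only this fact:
\begin{itemize}
\item[(E)] $\sim_a$ is an equivalence relation, and it has a single class
if every argument has the form $\varphi|_C\,\beta$ with $a\notin C$.
\end{itemize}
Indeed, by (S3) such an argument has no $a$-successors, whatever its
variables stand for.}
\end{remark}

\subsection{Representing Action Models}

Let $N$ be a finite $K45$ action model with set of events $S$. Take a
variable $X_s$ for each $s\in S$. For $V\subseteq S$, put $\pi_s^V=X_s$
if $s\in V$, and otherwise
\begin{equation}\label{prog}
\pi_s^V=\mu X_s.\bigcap_{a\in\gr(s)}\pre(s)|_a\,
L_a\Big(\,\pre(t)|_{\gr(t)-\{a\}}\,\pi_t^{V\cup\{s\}}\ :\ t\in a[s]\,\Big).
\end{equation}
Here $L_a$ has one argument for each $t\in a[s]$. Order and bracketing
are arbitrary, and an empty intersection stands for $?\pre(s)$. The
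recursion stops because $V$ grows at each step.

\begin{theorem}\label{main}
Up to bisimilarity, $\FAct(\Phi)=\RLP(\Phi)$. More precisely:
\begin{itemize}
\item[\rm(a)] every $(N,s_0)\in\FAct(\Phi)$ is described by the
recursive learning program $\pi_{s_0}^{\emptyset}$;
\item[\rm(b)] the model of every recursive learning program is finite
and $K45$.
\end{itemize}
\end{theorem}
The proof is in Section~\ref{pmain}.

\begin{example}{\em
The model in Figure~3 of~\cite{AR} has events $s,t$ with preconditions
$\varphi,\psi$, where $a[s]=a[t]=\{t\}$ and $b[s]=b[t]=\{s\}$.
Formula~(\ref{prog}) gives
\begin{align*}
\pi_s^\emptyset&=\mu X_s.\big(\varphi|_aL_a(\psi|_b\,\pi_t^{\{s\}})
   \cap\varphi|_bL_b(\varphi|_aX_s)\big),\\
\pi_t^{\{s\}}&=\mu X_t.\big(\psi|_aL_a(\psi|_bX_t)
   \cap\psi|_bL_b(\varphi|_aX_s)\big).
\end{align*}}
\end{example}

\begin{remark}{\em
Finiteness of $A$ serves only to keep the intersection in~(\ref{prog})
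finite. If $A$ is infinite, sort the agents into finitely many classes
according to their relation in $N$, and use these classes in place of
single agents.}
\end{remark}

\subsection{The Hierarchy}

The levels of the hierarchy in~\cite{AR} count \emph{dependent} uses of
$\mu$, where two uses are dependent if they cannot share a variable.
Accordingly, we let $k\RLP$ be the class of members of $\FAct(\Phi)$
that are described by a program with at most $k$ distinct variables.
Level $0$ corresponds to the basic learning programs.

\begin{theorem}\label{hier}
Suppose that there are at least two agents and that $\Phi$ contains
infinitely many pairwise inequivalent formulas. Then
\[
0\RLP\subsetneq1\RLP\subsetneq2\RLP\subsetneq\cdots,
\]
and so no level contains all of $\RLP(\Phi)$. The same holds if the
levels count the nesting depth of $\mu$.
\end{theorem}
The proof is in Section~\ref{phier}.

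This is \cite[Theorem~4.15]{AR} with hypotheses spelled out. The full
epistemic language for two agents satisfies them. With one agent the
hierarchy collapses, since every argument of $L_a$ in~(\ref{prog}) can
then be replaced by $?\pre(t)$.

\begin{remark}{\em
In~\cite{AR}, the model of
$\mu X.L_a(\varphi|_b\,\mu Y.L_b(\psi|_aX\cap\psi|_cL_c(\theta|_bY)))$
is claimed to need two recursion operators. However,
\[
L_a\big(\varphi|_b\,\mu Y.L_b(\psi|_aL_a(\varphi|_bY)\cap
\psi|_cL_c(\theta|_bY))\big)
\]
describes it with one. Both programs describe the model with events
$x,y,z$, preconditions $\varphi,\psi,\theta$ and actual event $x$, whose
nonempty successor sets are $a[x]=a[y]=\{x\}$, $b[x]=b[y]=b[z]=\{y\}$
and $c[y]=c[z]=\{z\}$.}
\end{remark}

\section{Concluding Remarks and Further Work}\label{concl}

\subsection{Related Works}

The calculus and both statements are due to Ardeshir and
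Ramezanian~\cite{AR}, and theirs is the only earlier proof of
Theorem~\ref{main} that we know. We keep two of its ingredients:
intersecting terms $\pre(s)|_a\,\alpha$ to treat the agents separately,
and stopping a branch with a variable at the first repetition.

We do without the components, the auxiliary model $T'(N)$ and its
bisimilarity with $N$ (Definition~4.9 and Proposition~4.11 there). The
separate case of trees, the infinite unwinding and the case-by-case
translation also disappear. In their place there is one application
of~(K). The proof below also supplies three things omitted in~\cite{AR}.
It verifies that the constructed program is correct, it covers an actual
event that lies in no component (as in Figure~1 there), and it proves
part~(b).

Describing a finite transition system by a $\mu$-term with one variable
per state is a classical idea. See Milner~\cite{Mil}, and Silva,
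Bonsangue and Rutten~\cite{SBR} for coalgebras. Milner's language can add
arrows one at a time, whereas a learning program creates them a whole
cell at a time. The erasing device in~(\ref{prog}) is what lets the
classical scheme run on the events themselves.

French, Hales and Tay~\cite{FHT} study a different language, with a
learning operator and no recursion. They represent action models,
including $K45$ ones, up to any given modal depth. Expanding an event
into one learning operator per agent, applied to its successors, is also
the idea behind their result, and their proxy states resemble the events
$(\lambda,i)$.

Theorem~\ref{hier} has well-known relatives. Berwanger and
Gr\"adel~\cite{BG} measure by \emph{entanglement} the number of variables
needed to describe a finite graph, and this underlies the strictness of
the variable hierarchy of the modal $\mu$-calculus~\cite{BGL}.
Braquelaire and Courcelle~\cite{BC} treat nesting depth for regular
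trees. Our lower bound follows the same principle, that densely
intertwined cycles force many variables.

\subsection{Further Work}

Formula~(\ref{prog}) uses at most $|S|$ variables, but its length can be
exponential in $|S|$ or worse. It would be useful to characterize the
least number of variables that a given action model needs. Entanglement
is a natural starting point, though $L_B$ creates some cycles without
any variable.

\section{Appendix}

\subsection{Proof of Theorem~\ref{main}}\label{pmain}

\textbf{Part (a).} The free variables of $\pi_s^V$ are among the $X_t$
with $t\in V$, so $\pi=\pi_{s_0}^\emptyset$ is closed. Each subterm
$\pi_t^V$, whether a variable or not, has group $\gr(t)$ and precondition
$\pre(t)$. Hence the side conditions in~(\ref{prog}) hold, and $\pi$ is a
program.

Call an event $e$ of $N_\pi$ a \emph{copy} of $t\in S$ if
\begin{itemize}
\item[(i)] $e$ is the actual event of a subterm beginning with $\mu X_t$,
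or
\item[(ii)] $e$ is the event that a subterm $L_a(\,\cdots:t\in a[s])$
contributes for its argument with index $t$.
\end{itemize}
A copy of $t$ has precondition $\pre(t)$. By (E), the events of each
subterm $L_a(\cdots)$ form a single $a$-cell. We claim that
\begin{quote}
if $e$ is a copy of $t$ and $c$ is an agent, then $c[e]$ consists of one
copy of each member of $c[t]$.
\end{quote}

In case (i), apply (S1)--(S3). If $c\notin\gr(t)$, then $c[e]$ is empty,
as is $c[t]$. Otherwise $c[e]$ is the cell of the operator $L_c$ in the
factor for $c$, whose arguments are indexed by $c[t]$.

In case (ii), apply (S4). The set $a[e]$ is the cell containing $e$. It
is indexed by $a[s]$, which equals $a[t]$ by~(K). For $c\neq a$ we have
$c[e]=c[\pre(t)|_{\gr(t)-\{a\}}\,\pi_t^W]$ for some $W$. This is empty if
$c\notin\gr(t)$, and equals $c[\pi_t^W]$ otherwise. Whether or not
$\pi_t^W$ is a variable, its actual event is a copy of $t$ of kind~(i),
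for which the claim is already proved.

Thus being a copy is a bisimulation, and it relates $s_\pi$ to $s_0$.
\hfill$\dashv$

\bigskip
For the converse we trace where a successor set comes from. The last
sentence of the lemma is needed only for Theorem~\ref{hier}.

\begin{lemma}\label{cell}
Let $\alpha$ be a subterm of a program, with $a[\alpha]\neq\emptyset$.
Then $a[\alpha]$ is an $a$-cell. Either it is a cell of a subterm of
$\alpha$, or it equals $a[Z]$ for a variable $Z$ free in $\alpha$.
\end{lemma}

\begin{proof}
The equations for $a$ \emph{refer} $\beta\cap\gamma$ to $\beta$ and
$\gamma$; $\varphi|_B\,\beta$ to $\beta$ if $a\in B$;
$L_B(\beta,\dots)$ to $\beta$ if $a\notin B$; $\mu X.\beta$ to $\beta$;
and a variable to its binder. Since we take the least solution,
$a[\alpha]$ is the union of the cells $a[\lambda]$, over all chains of
references from $\alpha$ to a subterm $\lambda=L_B(\cdots)$ with
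$a\in B$.

Going backwards from $\lambda$, we see that every term on such a chain
has $a$ in its group. The operands of $\cap$ have disjoint groups, so
each step is forced and there is only one chain. Hence
$a[\alpha]=a[\lambda]$. If this chain leaves $\alpha$, it does so at a
variable $Z$ free in $\alpha$, and then $a[Z]=a[\lambda]$ too.
\end{proof}

\noindent\textbf{Part (b).} A program has finitely many subterms, so its
model is finite. By (S4) and Lemma~\ref{cell}, every nonempty set $a[e]$
is an $a$-cell. By (S4) and (E), every member $f$ of an $a$-cell $C$ has
$a[f]=C$. This is~(K). \hfill$\dashv$

\subsection{Proof of Theorem~\ref{hier}}\label{phier}

Fix $k\geq1$, distinct agents $a,b$, and pairwise inequivalent formulas
$\varphi_1,\dots,\varphi_k,\psi_1,\dots,\psi_k$ in $\Phi$. All indices
range over $\{1,\dots,k\}$. The model $M_k$ has events $x_{ij}$ and
$y_{ij}$. With $E_i=\{x_{i1},\dots,x_{ik}\}$ and
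$F_i=\{y_{i1},\dots,y_{ik}\}$, put
\[
\begin{array}{lll}
\pre(x_{ij})=\varphi_i,\quad & a[x_{ij}]=E_i,\quad & b[x_{ij}]=F_j,\\
\pre(y_{ij})=\psi_i, & b[y_{ij}]=F_i, & a[y_{ij}]=E_j.
\end{array}
\]
Other agents have no arrows. This model satisfies (K). We show that
$(M_k,x_{11})$ lies in level $k$ and not in level $k-1$, under both ways
of counting.

\medskip\noindent\textbf{Upper bound.} Put $\rho_i^V=X_i$ if $i\in V$,
and otherwise
\[
\rho_i^V=\mu X_i.\,L_a\Big(\varphi_i|_b\,
L_b\big(\psi_j|_a\,\rho_l^{V\cup\{i\}}:1\leq l\leq k\big):
1\leq j\leq k\Big).
\]
Then $\rho_1^\emptyset$ is a program with $k$ variables and nesting depth
$k$. In each subterm of the displayed form, call the $j$th event of $L_a$
a copy of $x_{ij}$, and the $l$th event of the $j$th $L_b$ a copy of
$y_{jl}$. By (E), (S3) and (S4), a copy of $x_{ij}$ has a copy of $E_i$
as its set of $a$-successors and a copy of $F_j$ as its set of
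$b$-successors. Likewise, a copy of $y_{jl}$ has a copy of $F_j$ for $b$
and a copy of $E_l$ for $a$. Preconditions agree, so being a copy is a
bisimulation, and $\rho_1^\emptyset$ describes $(M_k,x_{11})$.

\medskip\noindent\textbf{Lower bound.} Let $\pi$ be any program that
describes $(M_k,x_{11})$. Every event $e$ reachable from $s_\pi$ is
bisimilar to an event of $M_k$. Call the nonempty sets $a[e]$ and $b[e]$,
for such $e$, \emph{live}. They are cells, as shown above, and $a[s_\pi]$
is one of them. Choose a subterm $\lambda=L_B(\cdots)$ that has a live
cell while none of its proper subterms does.

By the symmetry of $M_k$, we may assume that this cell is $a[e]$. Then,
for some $i$, it contains events $e_1,\dots,e_k$ bisimilar to
$x_{i1},\dots,x_{ik}$. Each $b[e_j]$ is live, and all its preconditions
are equivalent to $\psi_j$. So these $k$ cells are distinct. Also
$e_j\notin b[e_j]$, because $\pre(e_j)$ is equivalent to $\varphi_i$.

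By (S4) it follows that $b\notin B$, and that $b[e_j]=b[\alpha]$ for an
argument $\alpha$ of $\lambda$. By the choice of $\lambda$, this is not a
cell of a subterm of $\alpha$. Lemma~\ref{cell} therefore gives a
variable $Z_j$, free in $\lambda$, with $b[e_j]=b[Z_j]$. All free
occurrences of one variable in $\lambda$ have the same binder, so
$Z_1,\dots,Z_k$ are distinct. Their binders all enclose $\lambda$. Thus
$\pi$ has at least $k$ variables and nesting depth at least $k$.
\hfill$\dashv$

\end{document}
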